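# A Short Proof of Simultaneous Stochastic and Adversarial Regret Bounds under the Position-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank under the position-based model (PBM), a learner places $m$ of $n$ items in $m$ positions for $T$ rounds and observes the clicks. Chen, Zhao, and Li (2022) showed that follow-the-regularized-leader with Tsallis entropy has $O(\log T)$ regret in the stochastic environment and $O(m\sqrt{nT})$ regret in the adversarial one. This work gives a short, elementary proof of their result. One application of the Cauchy–Schwarz inequality controls the stability term, with no conjugate functions, shifted losses, Taylor expansion or step-size condition. One summation by parts gives the self-bounding constraint. The algorithm and the leading constants are unchanged, and an additive $O(m\log T)$ term disappears from both bounds.

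## Introduction

Online learning to rank (OLTR) models a search engine or recommender that improves its lists from the clicks they receive. In the position-based model, the probability of a click is the attractiveness of the item times the probability that its position is examined. Since user preferences may drift, one wants a best-of-both-worlds (BOBW) algorithm, whose regret is logarithmic when the model holds and $O(\sqrt T)$ on arbitrary clicks.

Chen, Zhao, and Li (2022) obtained this guarantee for a follow-the-regularized-leader (FTRL) algorithm called FTRL-PBM. Their proof has two substantial steps. The first bounds the *stability term* of FTRL using only the probabilities of suboptimal placements. It passes to Fenchel conjugates, invokes a lemma comparing constrained and unconstrained Bregman divergences, and shifts the loss estimates. The shifted estimates can be negative, which leads to a step-size condition and a cubic remainder. The second step is a *self-bounding constraint*, proved by induction on the list length with nested cases.

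We replace both steps. For the first, any probability that the displayed item loses at a position must be gained by the other items at that position. The regularizer charges for both changes. Adding the two charges gives the stability bound directly, at any step size (Lemma 3). For the second, the regret of a list is a weighted sum of the attractiveness deficits of its prefixes. Each misplaced item can be charged to a neighbouring prefix (Lemma 2). The upper bounds need nothing beyond first-order optimality and the Cauchy–Schwarz, AM–GM and Jensen inequalities. Table 1 compares the proofs.

| | Chen, Zhao, and Li (2022) | Lee and Orabona (2025) | This work |
|---|---|---|---|
| Scope | PBM | $m=1$ | PBM |
| Stability tool | Conjugates, divergence comparison, cubic remainder | Local norms at an intermediate point, control of an unconstrained update | Cauchy–Schwarz |
| Shifted losses | Yes | Yes | No |
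| Step-size condition | $\eta_t\le 1/4$ | $\eta_t\le 1/4$ | None |
| Self-bounding constraint | Induction with cases | Immediate for $m=1$ | Summation by parts |
| Regret bound | $3\Sigma+2m\log T+3m$ | $16\Sigma$ | $3\Sigma+m$ |

*Table 1: Ingredients of three BOBW proofs. Here $\Sigma=\sum_t t^{-1/2}\sum_j\sum_{i\ne I_j^\ast}\sqrt{\mathbb E[x_{t,i,j}]}$ in the notation below. Lee and Orabona use half the learning rate of the other two columns.*

**Related Work.** Lagrée, Vernade, and Cappé (2016) study stochastic PBM, and Kale, Reyzin, and Schapire (2010) study its adversarial counterpart. The algorithm, the gaps and the self-bounding inequality considered here are due to Chen, Zhao, and Li (2022). We know of no other proof of their bounds.

For multi-armed bandits, the self-bounding method comes from Wei and Luo (2018) and Zimmert and Seldin (2021). The latter use the simplex constraint, through a shift of the losses, to remove the best arm from the stability term. For general semi-bandits, Zimmert, Luo, and Wei (2019) handle the optimal arms with a second regularizer. The simplest earlier analysis that we know is that of Lee and Orabona (2025) for multi-armed bandits. It avoids conjugates but keeps the shift. We share its standard primal regret decomposition and differ in the treatment of stability.

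The closest statement to our Lemma 3 is Lemma A.1 of Zhang (2026), which concerns a multi-armed bandit algorithm with implicit exploration. It also bounds stability by the minimum of a term for the played arm and a term for the other arms. Beretta, Cesari, and Colomboni (2026) prove Pinsker inequalities for Tsallis divergences with constants uniform over the simplex. The inequality behind Lemma 3 is a one-sided relative whose constant improves near the boundary. Finally, summation by parts is a classical way to prove the rearrangement inequality, of which Lemma 2 is a quantitative form.

## Setting

There are $n\ge2$ items and $m\le n$ positions. A list of $m$ distinct items is identified with the $n\times m$ binary matrix whose $(i,j)$ entry is $1$ when item $i$ occupies position $j$. Let $\mathcal X$ be the set of these matrices. Every column of a matrix in the convex hull $\mathrm{Conv}(\mathcal X)$ is a probability vector.

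In round $t$, the environment fixes a loss matrix $\ell_t\in[0,1]^{n\times m}$. Without seeing it, the learner draws a list $(i_{t,1},\dots,i_{t,m})$ with matrix $X_t$, and then observes the $m$ selected entries of $\ell_t$. The pseudo-regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\langle X_t-x^\ast,\ell_t\rangle\Big],$$
where $x^\ast\in\mathcal X$ minimizes the expected total loss.

In the *adversarial environment*, $\ell_t$ is arbitrary and may depend on earlier rounds. In the *stochastic environment*, $\ell_t$ is independent of the past and $\ell_{t,i,j}$ is Bernoulli with mean $1-\alpha_i\beta_j$. The unknown parameters lie in $[0,1]$ and satisfy
$$\alpha_1>\dots>\alpha_m>\alpha_{m+1}\ge\dots\ge\alpha_n,\qquad \beta_1>\dots>\beta_m>\beta_{m+1}=0 .$$

**Notations.** The item that $x^\ast$ places at position $j$ is $I_j^\ast$. We write $\mathbb E_t$ for expectation given $\ell_t$ and the first $t-1$ rounds. The minimal gaps are $\Delta=\min_{i\le\min\{m,n-1\}}(\alpha_i-\alpha_{i+1})$ and $\Delta_\beta=\min_{j\le m}(\beta_j-\beta_{j+1})$. Logarithms are natural.

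## Algorithm

FTRL-PBM uses the regularizer $-\sum_{i,j}\sqrt{x_{i,j}}$ and the learning rate $\eta_t=1/(2\sqrt t)$. It starts from $\hat L_0=0$ and performs three steps in round $t$.

1. Compute $x_t=\arg\min_{x\in\mathrm{Conv}(\mathcal X)}\ \langle x,\hat L_{t-1}\rangle-2\sqrt t\sum_{i,j}\sqrt{x_{i,j}}$.
2. Draw $X_t\in\mathcal X$ from a distribution with mean $x_t$.
3. Set $\hat\ell_{t,i,j}=\ell_{t,i,j}X_{t,i,j}/x_{t,i,j}$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

All entries of $x_t$ are positive. Otherwise, move a small fraction $\varepsilon$ of the way to the uniform matrix. The zero entries lower the objective by order $\sqrt\varepsilon$, while all other terms change by $O(\varepsilon)$, contradicting optimality. The estimator is therefore well defined, and
$$\mathbb E_t[\hat\ell_t]=\ell_t,\qquad \langle x_t,\hat\ell_t\rangle=\langle X_t,\ell_t\rangle\le m. \tag{1}$$

## Regret Analysis

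This section states the two upper bounds, followed by the matching adversarial lower bound. The appendices contain all deferred proofs.

### Upper Bounds

**Theorem 1.** *In the adversarial environment, FTRL-PBM satisfies*
$$R(T)\le m+\sum_{t=1}^T\frac3{\sqrt t}\sum_{j=1}^m\sum_{i\ne I_j^\ast}\sqrt{\mathbb E[x_{t,i,j}]}\ \le\ m+6m\sqrt{(n-1)T}.$$

This implies Theorem 1 of Chen, Zhao, and Li (2022), which has $3m+2m\log T$ in place of the additive $m$.

*Proof sketch.* Let $Q_t=\sum_j\sum_{i\ne I_j^\ast}\sqrt{x_{t,i,j}}$. Telescoping bounds the regret by a regularization penalty term plus a stability term. They satisfy
$$R_{pen}\le 2Q_1+\sum_{t=1}^T\frac{\mathbb E[Q_t]}{\sqrt t}, \tag{2}$$
$$R_{stab}\le m+\sum_{t=2}^T\frac{2\,\mathbb E[Q_t]}{\sqrt t}. \tag{3}$$
Adding these gives the theorem. The full proof is in Appendix B. ∎

For the stochastic environment we use the gaps of Chen, Zhao, and Li (2022).

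**Definition 1.** For an item $i$ and a position $j$, let
$$\Delta_{i,j}=\begin{cases}(\beta_j-\beta_{j+1})(\alpha_j-\alpha_i)& i>j,\\ 0& i=j,\\ (\beta_{j-1}-\beta_j)(\alpha_i-\alpha_j)& i<j.\end{cases}$$

Note that $\Delta_\beta\Delta\le\Delta_{i,j}\le1$ for $i\ne j$. The next two statements are also theirs.

**Lemma 1.** *In the stochastic environment, $I_j^\ast=j$ for all $j$, and*
$$R(T)\ge\frac12\sum_{t=1}^T\sum_{j=1}^m\sum_{i\ne j}\Delta_{i,j}\,\mathbb E[x_{t,i,j}].$$

It follows from an inequality for a single list, which we prove in Appendix A.

**Lemma 2.** *Every list $(i_1,\dots,i_m)$ of distinct items satisfies*
$$\sum_{j=1}^m\beta_j(\alpha_j-\alpha_{i_j})\ge\frac12\sum_{j=1}^m\Delta_{i_j,j}.$$

*Proof of Lemma 1.* The left side in Lemma 2 is the expected loss of the list minus that of $(1,\dots,m)$. Hence $(1,\dots,m)$ is the unique best list. Apply Lemma 2 to the list of each round, and take expectations using $\mathbb P(i_{t,j}=i)=\mathbb E[x_{t,i,j}]$. ∎

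**Theorem 2.** *Let $C=\sum_{j=1}^m\sum_{i\ne j}1/\Delta_{i,j}$. In the stochastic environment, FTRL-PBM satisfies*
$$R(T)\le 18\,C\log T+5m=O\Big(\frac{mn}{\Delta_\beta\Delta}\log T\Big).$$

This implies Theorem 2 of Chen, Zhao, and Li (2022), whose bound is $(18C+4m)\log T+6m$. Their last step replaces $\sum_{t\le T}1/t$ by the slightly smaller $\log T$. We avoid this by treating the first round separately.

*Proof.* Since $R(1)\le m$, assume $T\ge2$. Write $R(T)=2R(T)-R(T)$ and apply Theorem 1 and Lemma 1:
$$R(T)\le 2m+\sum_{t=1}^T\sum_{j=1}^m\sum_{i\ne j}\Big(6\sqrt{\mathbb E[x_{t,i,j}]/t}-\tfrac12\Delta_{i,j}\mathbb E[x_{t,i,j}]\Big).$$
The terms with $t=1$ sum to at most $6m\sqrt{n-1}\le 3mn\le 3m+3C$, by Cauchy–Schwarz and $C\ge m(n-1)$. Every other term is at most $18/(t\Delta_{i,j})$ by AM–GM. Also, $\sum_{t=2}^T1/t\le\frac12+\log\frac T2\le\log T-\frac16$. Hence
$$R(T)\le 5m+3C+18C\big(\log T-\tfrac16\big)=18C\log T+5m. \qquad ∎$$

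### Lower Bound

For completeness we include the lower bound of Chen, Zhao, and Li (2022). It shows that Theorem 1 has the optimal order when $n\ge\max\{m+3,2m\}$. Appendix C condenses their argument, and we claim no new idea there.

**Theorem 3.** *Let $n\ge m+3$ and $T\ge n$. For every algorithm there is an adversarial environment in which $R(T)\ge\frac1{16}m\sqrt{(n-m+1)T}$.*

## Conclusions

The BOBW guarantee of FTRL-PBM rests on two elementary inequalities, one for a pair of probability vectors and one for the prefixes of a list. The proof of Theorem 1 uses only that each column of $x_t$ is a positive probability vector, and the case $m=1$ gives a short analysis of Tsallis-INF. It would be interesting to find an equally direct argument for the cascade model, where the observed positions depend on the clicks.

## A. Proof of Lemma 2

Let $G_k=\sum_{j\le k}(\alpha_j-\alpha_{i_j})$, with $G_0=0$. Then $G_k\ge0$, because $1,\dots,k$ are the $k$ most attractive items. Put $w_k=(\beta_k-\beta_{k+1})G_k\ge0$ for $1\le k\le m$, and $w_0=0$.

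Since $\alpha_j-\alpha_{i_j}=G_j-G_{j-1}$ lies between $-G_{j-1}$ and $G_j$, Definition 1 gives $\Delta_{i_j,j}\le w_{j-1}+w_j$. Therefore
$$\frac12\sum_{j=1}^m\Delta_{i_j,j}\le\sum_{k=1}^m w_k=\sum_{j=1}^m\beta_j(\alpha_j-\alpha_{i_j}),$$
where the equality is summation by parts with $\beta_{m+1}=0$. ∎

## B. Proof of Theorem 1

### B.1 Preliminaries

For vectors or matrices $z\ge0$ and $x>0$, let
$$D(z,x)=\sum_e\frac{(\sqrt{z_e}-\sqrt{x_e})^2}{\sqrt{x_e}},$$
where $e$ runs over the entries. Each summand equals $-2\sqrt{z_e}+2\sqrt{x_e}+(z_e-x_e)/\sqrt{x_e}$, so $D$ is the Bregman divergence of $-2\sum_e\sqrt{x_e}$.

Let $h(x)=\sum_{i,j}\sqrt{x_{i,j}}-m$, so that $h(x^\ast)=0$. The matrix $x_t$ minimizes $F_t(x)=\langle x,\hat L_{t-1}\rangle-2\sqrt t\,h(x)$. By first-order optimality, every $z\in\mathrm{Conv}(\mathcal X)$ satisfies
$$F_t(z)-F_t(x_t)=\langle\nabla F_t(x_t),z-x_t\rangle+\sqrt t\,D(z,x_t)\ge\sqrt t\,D(z,x_t). \tag{4}$$

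With $z$ ranging over $\mathrm{Conv}(\mathcal X)$, define
$$V_t=\min_z\big\{\langle z,\hat L_t\rangle-2\sqrt t\,h(z)\big\},\qquad S_t=\max_z\big\{\langle x_t-z,\hat\ell_t\rangle-\sqrt t\,D(z,x_t)\big\},$$
and let $c_t=2(\sqrt t-\sqrt{t-1})$. By (4), and then by the definition of $V_{t-1}$,
$$\begin{aligned}V_t=\min_z\big\{F_t(z)+\langle z,\hat\ell_t\rangle\big\}&\ge F_t(x_t)+\langle x_t,\hat\ell_t\rangle-S_t\\&\ge V_{t-1}-c_th(x_t)+\langle x_t,\hat\ell_t\rangle-S_t.\end{aligned}$$
Sum over $t$, use $V_0=0$ and $V_T\le\langle x^\ast,\hat L_T\rangle$, and take expectations with (1). This gives
$$R(T)\le\underbrace{\mathbb E\sum_{t=1}^Tc_th(x_t)}_{R_{pen}}+\underbrace{\mathbb E\sum_{t=1}^TS_t}_{R_{stab}}. \tag{5}$$

### B.2 Regularization penalty term

We have $h(x_t)\le Q_t$, since the $m$ entries omitted from $Q_t$ are at most $1$. We also have $h(x_t)\le h(x_1)\le Q_1$, since $x_1$ maximizes $h$. The numbers $c_t-1/\sqrt t$ are nonnegative, and their sum is $2\sqrt T-\sum_{t\le T}1/\sqrt t\le2$. Thus
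$$\sum_{t=1}^Tc_th(x_t)\le\sum_{t=1}^T\frac{Q_t}{\sqrt t}+2Q_1 .$$
As $Q_1$ is deterministic, this proves (2).

### B.3 Stability term

**Lemma 3.** *Let $x>0$ and $z$ be probability vectors on $\{1,\dots,n\}$. For an index $a$, put $\mu_a(x)=\min\{\sqrt{x_a},\ \sum_{i\ne a}\sqrt{x_i}\}$. Then for all $\ell\in[0,1]$ and $\lambda>0$,*
$$\frac{\ell\,(x_a-z_a)}{x_a}-\lambda D(z,x)\le\frac{\mu_a(x)}{\lambda x_a}.$$

*Proof.* Write $p=x_a$, $\delta=x_a-z_a$, $s=\sum_{i\ne a}\sqrt{x_i}$ and $\mu=\mu_a(x)$. The claim is trivial unless $\delta>0$. In
$$D(z,x)=\sum_i\frac{(z_i-x_i)^2}{\sqrt{x_i}\,(\sqrt{z_i}+\sqrt{x_i})^2},$$
the factor $(\sqrt{z_i}+\sqrt{x_i})^2$ is then at most $4p$ for $i=a$, and at most $4$ for $i\ne a$. Since $\sum_{i\ne a}(z_i-x_i)=\delta$, Cauchy–Schwarz gives $\sum_{i\ne a}(z_i-x_i)^2/\sqrt{x_i}\ge\delta^2/s$. Hence
$$D(z,x)\ge\frac{\delta^2}{4p}\Big(\frac1{\sqrt p}+\frac ps\Big)\ge\frac{\delta^2}{4p\mu}.$$
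For the last step, the bracket is at least $1/\sqrt p$. It is also at least $1+p/s\ge1/s$, because $s+p\ge\sum_ix_i=1$.

The left side of the claim is therefore at most $\frac1p\big(\delta-\frac{\lambda\delta^2}{4\mu}\big)$, which is at most $\frac{\mu}{\lambda p}$ by AM–GM. ∎

The expression maximized in $S_t$ is a sum over columns. Column $j$ contributes the left side of Lemma 3, where $x$ is the $j$th column $x_{t,\cdot,j}$, $a=i_{t,j}$, $\ell=\ell_{t,a,j}$ and $\lambda=\sqrt t$. Item $a$ is displayed at position $j$ with probability $x_{t,a,j}$, which cancels the denominator in the lemma. So
$$\mathbb E_t[S_t]\le\frac1{\sqrt t}\sum_{j=1}^m\sum_{a=1}^n\mu_a(x_{t,\cdot,j})\le\frac{2Q_t}{\sqrt t}.$$
The last step takes the first entry of the minimum for $a\ne I_j^\ast$ and the second for $a=I_j^\ast$. We use this bound for $t\ge2$. In the first round, $S_1\le\langle x_1,\hat\ell_1\rangle\le m$ by (1). This proves (3).

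### B.4 Proof of Theorem 1

Substituting (2) and (3) into (5) gives $R(T)\le m+3\sum_{t=1}^T\mathbb E[Q_t]/\sqrt t$. Jensen's inequality yields the first bound. The second follows from $\sum_{i\ne I_j^\ast}\sqrt{\mathbb E[x_{t,i,j}]}\le\sqrt{n-1}$ and $\sum_{t\le T}1/\sqrt t\le2\sqrt T$. ∎

## C. Lower Bound

*Proof of Theorem 3.* Let $k=n-m+1\ge4$ and $\varepsilon=\frac18\sqrt{k/T}\le\frac18$. For a list $u$, consider independent Bernoulli losses with mean $\frac12-\varepsilon$ at the entries $(u_j,j)$ and mean $\frac12$ elsewhere. Let $\mathbb P_u$ be the law of the learner's actions and observations, and let $N_{i,j}$ count the rounds with item $i$ at position $j$. The regret in this environment is $\varepsilon\sum_j(T-\mathbb E_u[N_{u_j,j}])$.

Fix $j$ and all entries of $u$ except $u_j$, which leaves $k$ choices for $u_j$. Let $\mathbb P_0$ be the law obtained by resetting every mean in column $j$ to $\frac12$. It does not depend on $u_j$. By the chain rule for relative entropy,
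$$\mathrm{KL}(\mathbb P_0,\mathbb P_u)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0[N_{u_j,j}]\le4\varepsilon^2\,\mathbb E_0[N_{u_j,j}].$$
Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. Since $0\le N_{u_j,j}\le T$,
$$\mathbb E_u[N_{u_j,j}]\le\mathbb E_0[N_{u_j,j}]+T\varepsilon\sqrt{2\,\mathbb E_0[N_{u_j,j}]}.$$

Average over the $k$ choices of $u_j$. By $\sum_iN_{i,j}=T$ and Jensen's inequality, the average is at most
$$\frac Tk+T\varepsilon\sqrt{\frac{2T}k}\le\Big(\frac14+\frac{\sqrt2}8\Big)T<\frac T2 .$$
This holds for every $j$ and every choice of the other entries. So the regret averaged over all lists $u$ is at least $m\varepsilon T/2=\frac1{16}m\sqrt{kT}$, and some $u$ has regret at least this large. ∎
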